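# A linear-sample converse for model-assisted sensitivity analysis: conditionally valid bounds yield quantile predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the marginal sensitivity model, every outcome quantile predictor gives a valid, relaxed bound on a mean potential outcome, and better prediction gives a tighter bound. We prove a converse. Consider any confidence bound from $n$ observations whose coverage, conditionally on the covariates, is at least a fixed level above $1/2$ for all outcome distributions. Design-based bounds qualify after an $O(n^{-1/2})$ adjustment. Suppose that the outcome takes at most $L$ values in $[0,1]$, and that the propensity score is known and bounded away from zero. We construct a quantile predictor from $O(n\log L/\epsilon^2)$ observations whose expected relaxed bound exceeds the median of the confidence bound by at most $O(\epsilon+n^{-1/2})$. No condition is placed on the covariates or the outcome regression. Hence, at fixed accuracy and fixed $L$, conditional sensitivity analysis and quantile prediction require sample sizes of the same order, over every class of distributions. The order $n\log L$ is optimal, and the conclusion fails under unconditional coverage. The main tool is an exact representation of a random subsample of arbitrarily dependent outcomes as a mixture of independent outcomes. We also treat average treatment effects, estimated propensity scores, and bounded outcomes with square-integrable densities. The construction is not claimed to be computationally efficient.

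## 1 Introduction

Sensitivity analysis reports the range of treatment effects compatible with a stated amount of unmeasured confounding. This range can often be narrowed by using the measured covariates. It is then important to know how much narrowing is possible without trusting a model for the outcome.

The marginal sensitivity model (Tan 2006; Zhao et al. 2019) limits the effect of unmeasured confounding on the odds of treatment. Its sharp bounds depend on a conditional quantile of the outcome (Dorn & Guo 2023; Dorn et al. 2021). Tan (2022) wrote these bounds as optimal values of weighted quantile regression and introduced relaxed bounds, with the following properties.

- (i) Any putative quantile function gives a valid bound.
- (ii) This bound exceeds the sharp bound by a multiple of the excess weighted prediction loss.

Tan (2022) drew the conclusion that the accuracy of outcome prediction governs the width of sensitivity intervals. Properties (i)–(ii) establish this for one family of methods. They leave open whether a different method can certify a narrow interval when the outcome cannot be predicted. The concern is real, because a small residual variance can sometimes be estimated from far fewer observations than are needed for prediction (Kong & Valiant 2018).

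We answer this question for bounds that are valid conditionally on the covariates. This is the usual requirement when the target is the average effect for the units under study (Imbens 2004).

First, we prove a representation theorem (Theorem 1). Take $nm$ arbitrarily dependent outcomes with at most $L$ values each, and draw one from each of $n$ blocks of size $m$. Given the sampled units, their outcomes have exactly the distribution of a mixture of independent outcomes. The mixture can be chosen so that the sharp bounds of its components match the sequential prediction loss in the whole population, within an expected error $O(\sqrt{\log L/m}+n^{-1/2})$. The ratio $m$ need not grow with $n$.

Second, we convert any conditionally valid bound into a quantile predictor, both in a finite population (Theorem 2) and under random sampling (Theorem 3). For finitely valued outcomes and a known propensity score bounded away from zero, this gives the following counterparts of (i)–(ii).

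- (iii) Any conditionally valid bound from $n$ observations is matched, to a fixed accuracy, by a relaxed bound fitted with $O(n\log L)$ observations.
- (iv) Any lower bound on the sample size for quantile prediction at fixed accuracy gives one for conditional sensitivity analysis, smaller by at most a factor of order $\log L$.

For example, in a sparse single-index model with Gaussian covariates, no conditionally valid method improves uniformly on the covariate-free bound when $n=o(s\log(p/s))$ and $p/s\to\infty$ (Corollary 2).

Third, we show that the order $n\log L$ is optimal, and that (iii) fails under unconditional validity (Proposition 1). For some classes of distributions, a tight bound for the sampled units requires the square of the sample size that suffices for a tight population bound. This contrasts with the familiar situation under unconfoundedness, where standard population intervals are conservative for sample effects.

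**Related works.** Dual bounds that remain valid under an incorrect outcome model are developed for many partially identified parameters by Ji et al. (2023). Like the works above, they pass from prediction to inference.

Reductions in the opposite direction appear in learning theory (Vadhan 2017; Kothari & Livni 2018). Kothari & Livni convert an $n$-sample test against uniformly random labels into a learner using $O(n^3/\epsilon^2)$ observations. Their reduction is efficient and requires less of the test, whereas ours uses conditional validity to obtain a linear sample size. Related equivalences between unpredictability and indistinguishability from noise are studied by Hu & Vadhan (2025). That testing can need quadratically fewer observations than learning goes back at least to Kearns & Ron (2000).

Theorem 1 is related to finite de Finetti theorems (Diaconis & Freedman 1980; Berta et al. 2023). For general alphabets, as arise when units carry covariates, the classical approximation needs a population of order $n^2$. Other related approximations include correlation rounding (Raghavendra & Tan 2012), junta approximation under random restrictions (Chan et al. 2016), and mixtures of near-product measures in transportation distance (Austin 2020). We borrow the chain rule for mutual information from this literature, and its use to control adaptive bias from Russo & Zou (2016). To our knowledge, the backward construction that makes the mixture exact is new. The minimax step in Theorem 2 follows an idea from forecast testing (Sandroni 2003).

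## 2 Setup and sensitivity model

Let $X$ be a covariate in a standard Borel space, $T\in\{0,1\}$ a treatment, and $(Y^0,Y^1)$ potential outcomes, with $Y=Y^T$. We mainly discuss upper bounds on $\mu^1=E(Y^1)$, for which an observation is $O=(TY,T,X)$. Lower bounds follow by replacing $Y$ with $1-Y$.

Until Section 5, the propensity score $\pi(x)=P(T=1\mid X=x)\in(0,1)$ is given, and outcomes lie in a known set $\mathcal Y\subset[0,1]$ with at most $L$ points, where $L\ge2$. Write $F_x$ for the distribution of $Y$ given $T=1$ and $X=x$. A *complete pair* is $(X,Y)$ with $X$ drawn from the covariate distribution and $Y$ from $F_X$.

For $\Lambda\ge1$, the marginal sensitivity model is
$$
\Lambda^{-1}\le\frac{dP(Y^1\mid T=0,X)}{dP(Y^1\mid T=1,X)}\le\Lambda. \tag{1}
$$
Let $\tau=\Lambda/(\Lambda+1)$, $\kappa=\Lambda-\Lambda^{-1}$, and $\rho_\tau(y,q)=\tau(y-q)_++(1-\tau)(q-y)_+$. Define
$$
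\ell(x,y,q)=y+\kappa\{1-\pi(x)\}\rho_\tau(y,q),\qquad
\theta(x,F)=\min_{q\in[0,1]}\int\ell(x,y,q)\,dF(y).
$$
Any $\tau$-quantile of $F$ attains the minimum. By Dorn & Guo (2023) and Tan (2022, Proposition 1), the largest value of $E(Y^1\mid X=x)$ allowed by (1) is $\theta(x,F_x)$, and this value is attained. The relaxed and sharp population bounds are
$$
\mu^{1+}(q)=E\left\{\frac{T}{\pi(X)}\ell(X,Y,q(X))\right\},\qquad
\mu^{1+}=\min_q\mu^{1+}(q)=E\,\theta(X,F_X).
$$
Thus $\mu^{1+}(q)$ is the expected loss of $q$ on a complete pair.

Because $\kappa\tau=\Lambda-1$ and $\kappa(1-\tau)=1-\Lambda^{-1}$, we have $0\le\ell\le\Lambda$ for $y,q\in[0,1]$, and $\ell(x,y,1)\le1$. Consequently,
$$
0\le\theta\le1,\qquad |\theta(x,F)-\theta(x,F')|\le\Lambda\,\mathrm{TV}(F,F'), \tag{2}
$$
where TV is total variation distance. The loss is convex in $q$.

**Definition 1.** A possibly randomized statistic $U(O_1,\ldots,O_n)\in[0,1]$ is *conditionally valid at level $1-c$* if, for all $x_1,\ldots,x_n$ and all distributions $F_1,\ldots,F_n$ on $\mathcal Y$,
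$$
P\left\{U\ge\frac1n\sum_{j=1}^n\theta(x_j,F_j)\right\}\ge1-c. \tag{3}
$$
Here $O_j=(T_jY_j,T_j,x_j)$, and all the variables $T_j\sim\mathrm{Bernoulli}(\pi(x_j))$ and $Y_j\sim F_j$ are independent.

For distinct covariate values, (3) says precisely that $U$ covers $n^{-1}\sum_jE(Y^1\mid X_j)$, conditionally on the covariates, for all outcome distributions satisfying (1). With ties, (3) lets tied units have different outcome distributions. Truncation to $[0,1]$ preserves coverage and is understood throughout. A method that estimates the propensity score is included whenever it satisfies (3) at the true score.

The definition also covers design-based inference. Suppose that $U$ covers $n^{-1}\sum_jy_j^1$ with probability at least $1-c$, for all fixed potential outcomes and all independent assignments whose odds are within a factor $\Lambda$ of those of $\pi(x_j)$. Then
$$
U+\sqrt{\log(1/c')/(2n)}
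$$
satisfies (3) at level $1-c-c'$. To see this, draw each $(Y_j^1,T_j)$ independently from a distribution attaining $\theta(x_j,F_j)$. Apply design-based coverage given the potential outcomes, and Hoeffding's inequality to their mean.

For integers $m\ge2$, write
$$
N=nm,\qquad \epsilon_{n,m}=\sqrt{\frac{\log L}{m}}+\frac1{\sqrt n}.
$$

## 3 Finite-population sensitivity analysis

Consider $N$ units with fixed covariates $x_{jk}$, arranged in blocks $j=1,\ldots,n$ with positions $k=1,\ldots,m$. Order the units lexicographically. A sample consists of the units $(j,K_j)$, where $K_1,\ldots,K_n$ are independent and uniform on $\{1,\ldots,m\}$.

### 3.1 An exact representation by independent outcomes

We first observe that a distribution can be split into two-point distributions without changing its sharp bound on average. The split is at the quantile that defines the worst-case confounder in Dorn & Guo (2023).

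**Lemma 1.** *For a distribution $G$ on $\mathcal Y$ and $\xi$ uniform on $(0,1)$, let*
$$
S(G,\xi)=\tau\,\delta_{G^{-1}(\tau\xi)}+(1-\tau)\,\delta_{G^{-1}(\tau+(1-\tau)\xi)},
$$
*where $G^{-1}$ is the quantile function and $\delta_y$ is a point mass. Then $S(G,\xi)$ belongs to a fixed set of at most $L^2$ distributions, and for every $x$,*
$$
E\,S(G,\xi)=G,\qquad E\,\theta(x,S(G,\xi))=\theta(x,G).
$$

Now let $\mathbf Y=(Y_{jk})$ have any distribution on $\mathcal Y^N$. Let $H_{jk}$ collect the outcomes preceding unit $(j,k)$, and let $G_{jk}$ be the conditional distribution of $Y_{jk}$ given $H_{jk}$.

**Theorem 1.** *On an extension of the probability space, there exist a sample $K=(K_1,\ldots,K_n)$ independent of $\mathbf Y$ and random distributions $F_1,\ldots,F_n$ on $\mathcal Y$ with the following properties.*

*(i) Given $K$, the distribution of $(Y_{1K_1},\ldots,Y_{nK_n})$ is exactly $E(F_1\otimes\cdots\otimes F_n\mid K)$.*

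*(ii)*
$$
E\left|\frac1n\sum_j\theta(x_{jK_j},F_j)-\frac1N\sum_{j,k}\theta(x_{jk},G_{jk})\right|
\le\Lambda\sqrt{\frac{\log L}{m}}+\frac1{2\sqrt n}.
$$

Property (i) alone is satisfied by point masses. The content of (ii) is that the independent outcomes retain nearly all the uncertainty faced by a sequential predictor. Outcomes that are hard to predict can therefore be replaced by outcomes that are truly noisy, with no change in the distribution of the sample.

The natural choice $F_j=G_{jK_j}$ fails, because it can reveal earlier sampled outcomes. We instead construct the $F_j$ backward, conditioning at each step on those already constructed. This restores (i), at the cost of revealing information about earlier blocks. By Lemma 1, each step reveals at most $2\log L$ units of information. The total is spread over $nm$ outcomes, and the next sampled unit is chosen independently of it.

### 3.2 Domination by relaxed bounds

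Fix an outcome array $y\in\mathcal Y^N$. Draw a sample $K$, assign treatments independently according to $\pi$, and compute $U$. Let $u_b(y)$ be the lower $b$-quantile of the result.

A *sequential predictor* specifies for each unit a value $q_{jk}\in[0,1]$, depending on all covariates but only on preceding outcomes. Its relaxed bound in the finite population is
$$
\bar\ell(q;y)=\frac1N\sum_{j,k}\ell(x_{jk},y_{jk},q_{jk}).
$$

**Theorem 2.** *Let $U$ be conditionally valid at level $1-c$, and let $c<b<1$. For any covariate array, there exists a deterministic sequential predictor $q$ such that, simultaneously for all $y\in\mathcal Y^N$,*
$$
\bar\ell(q;y)\le u_b(y)+\frac{3\Lambda}{b-c}\,\epsilon_{n,m}. \tag{4}
$$

No probability model is assumed for $y$. The predictor can be defined as a solution of the finite convex program
$$
\min_q\ \max_{y\in\mathcal Y^N}\{\bar\ell(q;y)-u_b(y)\}. \tag{5}
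$$
This program has exponential size, so the result concerns information rather than computation.

## 4 Sample sensitivity analysis

### 4.1 Equivalence with quantile prediction

Suppose now that observations are independent and identically distributed under $P$. Let $u_b(P)$ be the lower $b$-quantile of $U$ computed from $n$ observations.

**Theorem 3.** *Suppose that $\pi\ge\pi_0>0$, that $U$ is conditionally valid at level $1-c$, and that $c<b<1$. For each $m\ge2$, there exists a randomized estimator $\hat q$, using $\lceil2nm/\pi_0\rceil$ observations, such that*
$$
E\,\mu^{1+}(\hat q)\le u_b(P)+\frac{8\Lambda}{b-c}\,\epsilon_{n,m} \tag{6}
$$
*for every $P$ with propensity score $\pi$ and outcomes in $\mathcal Y$. The estimator does not depend on the covariate distribution or the outcome distributions.*

The bound $U$ need not be sharp. It may exploit any structure, and $\hat q$ reproduces its performance at every $P$.

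For any class $\mathcal P$ of distributions as in Theorem 3, define
$$
\mathcal C_n=\inf_U\sup_{P\in\mathcal P}E(U-\mu^{1+})_+,\qquad
\mathcal R_n=\inf_{\hat q}\sup_{P\in\mathcal P}E\{\mu^{1+}(\hat q)-\mu^{1+}\}.
$$
Both infima concern $n$ observations, and the first is over conditionally valid bounds at level $1-c$. Up to the factor $\kappa$, the quantity $\mathcal R_n$ is the minimax excess loss of the weighted quantile regression in Tan (2022).

**Corollary 1.** *For $0<c\le1/4$, every such class $\mathcal P$, and every $m\ge2$,*
$$
\mathcal R_{\lceil2nm/\pi_0\rceil}\le2\mathcal C_n+32\Lambda\epsilon_{n,m},\qquad
\mathcal C_{2n}\le\mathcal R_n+\frac{2\Lambda}{\pi_0}\sqrt{\frac{\log(2/c)}{n}}.
$$

The second inequality is the standard cross-fitting direction. By the first, if $\mathcal C_n\le\epsilon\le1$ and $n\ge\Lambda^2/\epsilon^2$, then excess prediction loss $O(\epsilon)$ is attainable from
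$$
O\left(\frac{\Lambda^2\,n\log L}{\pi_0\,\epsilon^2}\right)
$$
observations. We do not claim that the dependence on $\epsilon$ is optimal. In particular, the result does not compare the two tasks at accuracy $n^{-1/2}$ with equal sample sizes.

### 4.2 Optimality and the role of conditioning

**Proposition 1.** *Let $\pi\equiv1/2$, $\Lambda>1$, and $c,\gamma\in(0,1/4]$. The following hold for all $n\ge n_0(c,\gamma)$.*

*(i) For every integer $d\ge1$, there exist an outcome set with $L=2^d$ points and a class $\mathcal P$ such that $\mathcal C_n\le5\Lambda\gamma$, whereas*
$$
\mathcal R_{n'}\ge(1-\Lambda^{-1})/16\qquad\text{for all }n'\le\lfloor\gamma n\rfloor d/2.
$$

*(ii) For binary outcomes, there exist a class $\mathcal P$ and a statistic $U$ of $n$ observations with the following properties. First, $P(U\ge\mu^{1+})\ge1-c$ for every $P$ with propensity score $1/2$. Second, $E(U-\mu^{1+})_+\le5\Lambda\gamma$ on $\mathcal P$. Third,*
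$$
\mathcal R_{n'}\ge(1-\Lambda^{-1})/16\qquad\text{for all }
n'\le\frac12\left\lfloor\frac{\gamma^2n^2}{11\log(2/c)}\right\rfloor.
$$

For small $\gamma$, part (i) shows that the order $n\log L$ is necessary. The factor $\log L$ arises because the last digits of outcomes can certify that their first digits are free of noise, without helping to predict them. The construction uses the inequality of Clauser et al. (1969) and the correlations of Popescu & Rohrlich (1994).

Part (ii) is a familiar collision argument, included to show that conditioning is essential. For small $\gamma$, Corollary 1 implies that no conditionally valid bound attains the same accuracy on this class at any sample size between $n$ and a constant multiple of $n^2$.

### 4.3 Sparse outcome models

Theorem 3 allows lower bounds for sensitivity analysis to be derived by ordinary prediction arguments. Let $\pi\equiv1/2$, $X\sim\mathrm N(0,I_p)$, and $F_x=\mathrm{Bernoulli}\{g(x^{\mathsf T}\beta)\}$, for a known measurable link $g:\mathbb R\to[0,1]$. Let $\beta$ range over vectors with $s$ entries equal to $s^{-1/2}$ and all others zero.

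The covariate-free bound is $\theta_0=\theta(\cdot,\mathrm{Bernoulli}(\bar g))$, where $\bar g=E\,g(Z)$ for standard normal $Z$. For the logistic link and $\Lambda>1$, it exceeds the sharp bound by a positive constant. Indeed, $\theta$ is concave and piecewise linear in the success probability, with a kink at $1-\tau$.

**Corollary 2.** *Fix $\Lambda$, $0<c\le1/4$ and $c<b<1$. Suppose that $n\to\infty$ and $p/s\to\infty$.*

*(i) If $n=o(s\log(p/s))$, every sequence of conditionally valid bounds satisfies $\max_\beta u_b(P_\beta)\ge\theta_0-o(1)$.*

*(ii) If $s\log(p/s)=o(n)$, then $\mathcal C_{2n}\to0$.*

## 5 Further development

### 5.1 ATE and estimated propensity scores

For the average treatment effect (ATE), impose (1) for each potential outcome. Let $F_x^t$ be the distribution of $Y$ given $T=t$ and $X=x$. A predictor is now a pair $q=(q_1,q_0)$, and the loss is
$$
y^1-y^0+\kappa\{1-\pi(x)\}\rho_\tau(y^1,q_1)+\kappa\,\pi(x)\rho_{1-\tau}(y^0,q_0). \tag{7}
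$$
Its expectation under $y^t\sim F_X^t$ is the relaxed upper bound. Conditional validity is defined as in (3), with $U\in[-1,1]$, outcomes observed in both groups, and $\theta$ the minimum expected value of (7).

Write $\mu^+(q)$ for the relaxed bound on either $\mu^1$ or the ATE. Let $\Pi$ be a propensity score model. Let $\Pi'\subset\Pi$ be a finite set within sup-norm distance $(b-c)/(2n)$ of every member of $\Pi$. Define $w(1,x)=\{1-\pi(x)\}/\pi(x)$. Define $w(0,x)=1/w(1,x)$ for the ATE, and $w(0,x)=0$ for $\mu^1$.

**Proposition 2.** *Suppose that outcomes lie in $\mathcal Y$, that $U$ is conditionally valid at level $1-c$ for every $\pi\in\Pi$, and that $c<b<1$.*

*(i) From $nm$ covariate observations alone, one can construct a set $\mathcal Q$ of predictors with $\log|\mathcal Q|\le2nm\log L+\log|\Pi'|$ such that, for every $P$ with $\pi\in\Pi$,*
$$
E\min_{q\in\mathcal Q}\mu^+(q)\le u_b(P)+\frac{C\Lambda}{b-c}\,\epsilon_{n,m},
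$$
*where $C$ is an absolute constant.*

*(ii) Let $\hat q$ minimize the weighted quantile loss over $\mathcal Q$ on $n'$ further observations, using weights $\hat w\in[0,B]$ fitted independently of them. Then, conditionally on $(\mathcal Q,\hat w)$,*
$$
E\,\mu^+(\hat q)\le\min_{q\in\mathcal Q}\mu^+(q)
+\kappa B\sqrt{\frac{2\log(2|\mathcal Q|)}{n'}}+2\kappa E|\hat w(T,X)-w(T,X)|.
$$

Thus the matching predictor can be obtained by weighted quantile regression in a model chosen without outcome data. At fixed accuracy and fixed $L$, $B$, $\Lambda$ and $b-c$, the required sample size is $O(n+\log|\Pi'|)$, provided the weights are accurate. For an $s$-sparse logistic propensity score model with bounded covariates and coefficients, one can take $\log|\Pi'|=O(s\log(pn))$.

### 5.2 Continuous outcomes

By Proposition 1(i), some restriction on the outcome distribution is unavoidable. A density condition is enough.

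**Proposition 3.** *Suppose that $U$ satisfies (3) for all distributions on $[0,1]$, that $\pi\ge\pi_0>0$ is known, and that $c<b<1$. Fix a probability measure $\nu_0$ on $[0,1]$ and integers $m,L\ge2$. There exists an estimator $\hat q$, using $\lceil2nm/\pi_0\rceil$ observations, such that*
$$
E\,\mu^{1+}(\hat q)\le u_b(P)+\frac{8\Lambda}{b-c}\,\epsilon_{n,m}+2\Lambda\sqrt{M/L}
$$
*whenever $F_x$ has a density $f_x$ with respect to $\nu_0$ and $E\int f_X^2\,d\nu_0\le M$.*

Taking $L=\lceil Mm\rceil$ gives an error of order $\sqrt{\log(Mm)/m}+n^{-1/2}$. The sample size is again linear in $n$ at fixed accuracy.

---

# Supplementary Material

## I Technical details

### I.1 Proof of Lemma 1

Mixing the distributions of $\tau\xi$ and $\tau+(1-\tau)\xi$ with weights $\tau$ and $1-\tau$ gives the uniform distribution. Hence $E\,S(G,\xi)=G$.

The point $q=G^{-1}(\tau)$ lies between the two support points of $S(G,\xi)$. It is therefore a $\tau$-quantile of $S(G,\xi)$ for every $\xi$. Consequently,
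$$
E\,\theta(x,S(G,\xi))=E\int\ell(x,y,q)\,dS(G,\xi)(y)=\int\ell(x,y,q)\,dG(y)=\theta(x,G).
$$
Finally, $S(G,\xi)$ is determined by an ordered pair in $\mathcal Y^2$. $\square$

### I.2 Proof of Theorem 1

**Construction.** Let $K_1,\ldots,K_n$ and uniform variables $\xi_1,\ldots,\xi_n$ be mutually independent and independent of $\mathbf Y$. For $j=n,n-1,\ldots,1$, define recursively
$$
V_j=(K_i,F_i)_{i>j},\qquad
\tilde G_{jk}=P(Y_{jk}\in\cdot\mid H_{jk},V_j),\qquad
F_j=S(\tilde G_{jK_j},\xi_j),
$$
where $V_n$ is empty. The variable $V_j$ takes finitely many values and is a function of $\mathbf Y$ and $(K_i,\xi_i)_{i>j}$. In particular,
$$
(K_1,\ldots,K_j,\xi_j)\text{ is independent of }(\mathbf Y,V_j). \tag{S1}
$$

**Proof of (i).** Fix $k=(k_1,\ldots,k_n)$ and functions $g_1,\ldots,g_n$ on $\mathcal Y$. Write $F(g)=\int g\,dF$, and set
$$
A_j=E\left[1\{K=k\}\prod_{i\le j}g_i(Y_{ik_i})\prod_{i>j}F_i(g_i)\right].
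$$
It suffices to show that $A_n=A_0$. The variable
$$
Z_j=\prod_{i<j}g_i(Y_{ik_i})\prod_{i>j}\big[1\{K_i=k_i\}F_i(g_i)\big]
$$
is a function of $(H_{jk_j},V_j)$. By (S1) and the definition of $\tilde G_{jk_j}$,
$$
A_j=m^{-j}E\{Z_j\,g_j(Y_{jk_j})\}=m^{-j}E\{Z_j\,\tilde G_{jk_j}(g_j)\}.
$$
By (S1) and Lemma 1,
$$
A_{j-1}=m^{-j}E\{Z_j\,S(\tilde G_{jk_j},\xi_j)(g_j)\}=m^{-j}E\{Z_j\,\tilde G_{jk_j}(g_j)\}.
$$
Thus $A_j=A_{j-1}$ for every $j$.

**Proof of (ii).** Let $\mathbf Y_j$ denote block $j$, let $I$ denote mutual information, and put $\Phi_j=I(V_j;\mathbf Y_{\le j})$. Then $\Phi_n=\Phi_0=0$. The chain rule gives
$$
\Phi_j=I(V_j;\mathbf Y_{<j})+I(V_j;\mathbf Y_j\mid\mathbf Y_{<j}).
$$
Now $V_{j-1}=(V_j,K_j,F_j)$, where $K_j$ is independent of $(\mathbf Y,V_j)$ and $F_j$ takes at most $L^2$ values. Hence
$$
\Phi_{j-1}\le I(V_j;\mathbf Y_{<j})+2\log L.
$$
Combining the two displays and summing over $j$ yields
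$$
\sum_jI(V_j;\mathbf Y_j\mid\mathbf Y_{<j})
\le\sum_j(\Phi_j-\Phi_{j-1}+2\log L)=2n\log L.
$$
By the chain rule within blocks, the left-hand side equals
$$
\sum_{j,k}I(V_j;Y_{jk}\mid H_{jk})=\sum_{j,k}E\,\mathrm{KL}(\tilde G_{jk}\,\|\,G_{jk}).
$$
Pinsker's inequality, Jensen's inequality and (2) therefore give
$$
\frac1N\sum_{j,k}E\big|\theta(x_{jk},\tilde G_{jk})-\theta(x_{jk},G_{jk})\big|
\le\Lambda\sqrt{\frac{\log L}{m}}. \tag{S2}
$$

Next, (S1) and Lemma 1 imply
$$
E\{\theta(x_{jK_j},F_j)\mid\mathbf Y,V_j\}=\frac1m\sum_k\theta(x_{jk},\tilde G_{jk}).
$$
The variables $\theta(x_{jK_j},F_j)$, centered at these conditional means, are martingale differences as $j$ decreases. Each has variance at most $1/4$. Hence
$$
E\left|\frac1n\sum_j\theta(x_{jK_j},F_j)-\frac1N\sum_{j,k}\theta(x_{jk},\tilde G_{jk})\right|
\le\frac1{2\sqrt n}.
$$
Adding (S2) proves (ii). $\square$

### I.3 Proof of Theorem 2

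Write $\Delta=b-c$, $\epsilon=\epsilon_{n,m}$, and $B_u=\{y:u_b(y)\le u\}$.

**Step 1: a predictor for a given distribution.** Let $\mathbf Y$ have any distribution on $B_u$, and take $q_{jk}=G_{jk}^{-1}(\tau)$. The variables $\ell(x_{jk},Y_{jk},q_{jk})-\theta(x_{jk},G_{jk})$ are martingale differences with variances at most $\Lambda^2/4$. With $\Theta=n^{-1}\sum_j\theta(x_{jK_j},F_j)$, Theorem 1(ii) gives
$$
E|\bar\ell(q;\mathbf Y)-\Theta|
\le\frac{\Lambda}{2\sqrt N}+\Lambda\sqrt{\frac{\log L}{m}}+\frac1{2\sqrt n}
\le\Lambda\epsilon. \tag{S3}
$$

Given $(K,F_1,\ldots,F_n)$, draw new independent outcomes from $F_1,\ldots,F_n$ and new independent treatments according to $\pi$. Let $U'$ be the bound computed from them. Conditional validity gives $P(U'<\Theta)\le c$.

By Theorem 1(i), $U'$ has the same distribution as the bound computed from the original sampled outcomes. Since $\mathbf Y\in B_u$, we have $P(U'\le u)\ge b$. Therefore $P(\Theta\le u)\ge\Delta$. By (S3) and Markov's inequality,
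$$
P\{\bar\ell(q;\mathbf Y)\le u+2\Lambda\epsilon/\Delta\}\ge\Delta/2. \tag{S4}
$$

**Step 2: minimax.** There are finitely many sequential predictors with values in $\mathcal Y$. By (S4) and von Neumann's minimax theorem, there is a distribution $\omega_u$ on them such that
$$
\omega_u\{e:\bar\ell(e;y)\le u+2\Lambda\epsilon/\Delta\}\ge\Delta/2
\qquad\text{for all }y\in B_u.
$$
If $B_u$ is empty, choose $\omega_u$ arbitrarily. Let $\omega$ be the average of $\omega_u$ over $u=1/m,2/m,\ldots,1$. Then, for every $y$,
$$
\omega\{e:\bar\ell(e;y)\le u_b(y)+1/m+2\Lambda\epsilon/\Delta\}\ge\Delta/(2m). \tag{S5}
$$

**Step 3: aggregation.** We use exponential weights (Cesa-Bianchi & Lugosi 2006, Chapter 2). Index the units by $i=1,\ldots,N$, and let $\ell_i(e)$ be the loss of predictor $e$ at unit $i$. Define
$$
\omega^{(i)}(e)\propto\omega(e)\exp\Big\{-\eta\sum_{i'<i}\ell_{i'}(e)\Big\},
\qquad q_i=\sum_e\omega^{(i)}(e)\,e_i.
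$$
Convexity and Hoeffding's lemma give
$$
\ell_i(q)\le-\frac1\eta\log\sum_e\omega^{(i)}(e)\exp\{-\eta\ell_i(e)\}+\frac{\eta\Lambda^2}{8}.
$$
The logarithms telescope when summed over $i$. Using (S5) and optimizing $\eta$, which does not depend on $y$, we obtain
$$
\bar\ell(q;y)\le u_b(y)+\frac{2\Lambda\epsilon}{\Delta}+\frac1m
+\Lambda\sqrt{\frac{\log(2m/\Delta)}{2N}}.
$$
We have $1/m\le\sqrt{\log L/m}$. Since $\log z\le z$, the last term is at most $\Lambda/(\Delta\sqrt n)$. The last two terms thus sum to at most $\Lambda\epsilon/\Delta$, proving (4). $\square$

### I.4 Proof of Theorem 3

First suppose that $N$ independent complete pairs $(X_i,Y_i)$ are available. Put $b'=(b+c)/2$, and let $q$ solve (5) with $b'$ in place of $b$. The objective is measurable in the covariates and continuous on a compact cube of predictors. Hence the solution can be chosen measurably in the covariates.

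Let $A$ be the conditional probability, given these pairs, that a sample as in Section 3.2 yields $U\le u_b(P)$. Then $E\,A\ge b$. For any fixed $K$, its $m$ simultaneous cyclic shifts select disjoint samples. Thus $A$ is an average of sample means, each formed from $m$ independent variables in $[0,1]$. Its standard deviation is at most $1/(2\sqrt m)$, so
$$
P(A<b')\le\frac1{(b-c)\sqrt m}.
$$
On the complementary event, $u_{b'}(\mathbf Y)\le u_b(P)$. Theorem 2 now yields
$$
E\,\bar\ell(q;\mathbf Y)\le u_b(P)+\frac{6\Lambda\epsilon_{n,m}+m^{-1/2}}{b-c}. \tag{S6}
$$

Let $\hat q_i(x)$ be the prediction at unit $i$ when $X_i$ is replaced by $x$. This function depends only on the other covariates and on preceding outcomes. It is independent of $(X_i,Y_i)$, and so
$$
E\,\mu^{1+}(\hat q_i)=E\,\ell(X_i,Y_i,q_i).
$$
For $\hat q=N^{-1}\sum_i\hat q_i$, convexity shows that $E\,\mu^{1+}(\hat q)$ is at most the right-hand side of (S6).

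To obtain complete pairs, retain each treated observation with probability $\pi_0/\pi(X)$. Each observation is then retained with probability $\pi_0$, and retained observations are complete pairs. Among $\lceil2N/\pi_0\rceil$ observations, fewer than $N$ are retained with probability at most $e^{-N/4}\le n^{-1/2}$. In that event use $\hat q\equiv1$, whose relaxed bound is at most 1. Since $m^{-1/2}+n^{-1/2}\le2\epsilon_{n,m}$, inequality (6) follows. $\square$

### I.5 Proof of Corollary 1

Markov's inequality gives $u_{1/2}(P)\le\mu^{1+}+2E(U-\mu^{1+})_+$. The first assertion follows from Theorem 3 with $b=1/2$.

For the second, split $2n$ observations into two halves and fit a predictor on each. For observation $i$, let $\hat q^{(i)}$ be the predictor fitted on the other half. Put $B=\Lambda/\pi_0$ and
$$
U=\frac1{2n}\sum_{i=1}^{2n}\frac{T_i}{\pi(X_i)}\ell\{X_i,Y_i,\hat q^{(i)}(X_i)\}
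+B\sqrt{\frac{\log(2/c)}{2n}}.
$$
Given all covariates and the other half, the summands in one half are independent, lie in $[0,B]$, and have means at least $\theta(X_i,F_i)$. Hoeffding's inequality and a union bound over the halves prove conditional validity.

Under random sampling, each half average has conditional mean $\mu^{1+}(\hat q)$ and conditional standard deviation at most $B/(2\sqrt n)$, given its fitted predictor. Thus
$$
E(U-\mu^{1+})_+\le E\{\mu^{1+}(\hat q)-\mu^{1+}\}
+\frac{B}{2\sqrt n}+B\sqrt{\frac{\log(2/c)}{2n}},
$$
which implies the assertion. $\square$

### I.6 Proof of Proposition 1

**The class.** Let $X=(j,u)$ be uniform on $\{1,\ldots,J\}\times\{1,\ldots,d\}$. An outcome at $(j,u)$ encodes $d$ bits, named $s$ and $(a_v)_{v\ne u}$. Choose $2^d$ distinct points in $[0,1]$ for this encoding, each within $\gamma$ of its leading bit $s$. For $d=1$, take $Y=s$.

Two treated units with the same $j$ are called *consistent* if
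$$
s=s'\quad\text{when }u=u',\qquad
a_{u'}\oplus a'_u=ss'\quad\text{when }u\ne u',
$$
where $\oplus$ is addition modulo 2. Let $\mathcal P$ consist of the deterministic outcome tables in which all such pairs are consistent. On this class, $\mu^{1+}=E(2TY)$.

**Prediction.** Put the uniform prior on these tables. At a fixed cell $(j,u)$, flip $s$ and add to each $a_v$ the leading bit of cell $(j,v)$. This is an involution of the class that changes no other cell. Hence the leading bit of an unobserved cell is uniform given the data.

If $n'\le Jd/2$, a new covariate falls in an unobserved cell with probability at least $1/2$. Because $\kappa\rho_\tau(y,q)\ge(1-\Lambda^{-1})|y-q|$,
$$
\mathcal R_{n'}\ge\frac{1-\Lambda^{-1}}2\cdot\frac12\left(\frac12-\gamma\right)
\ge\frac{1-\Lambda^{-1}}{16}.
$$

**The bound.** Let $U=1$ if some treated pair is inconsistent, and otherwise let
$$
U=\min\Big\{1,\ \frac2n\sum_iT_iY_i+4\Lambda\gamma\Big\}.
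$$
On $\mathcal P$, we have $E(U-\mu^{1+})_+\le4\Lambda\gamma+n^{-1/2}\le5\Lambda\gamma$ for large $n$.

For any outcome distribution $F$, let $r(F)$ be the probability of the less likely leading bit. Predicting the more likely bit gives
$$
\theta(x,F)\le\int y\,dF(y)+\frac\Lambda2\{r(F)+\gamma\}.
$$
Let $\bar r=n^{-1}\sum_ir(F_i)$ in part (i), and $\bar r=E\,r(F_X)$ in part (ii). If $\bar r\le4\gamma$, Hoeffding's inequality bounds the noncoverage probability by $e^{-n\gamma^2/2}$. It remains to show that an inconsistent pair is likely when $\bar r>4\gamma$.

Each $F$ is a mixture with weight $2r(F)$ on a component whose leading bit is uniform. Call a unit *active* if it is treated and its outcome is drawn from this component. This has probability $r(F)$.

Two active units with the same $j$ are inconsistent with probability at least $1/4$. This is clear if $u=u'$. Otherwise, write $a_{u'}=h(s)$ and $a'_u=h'(s')$, with random functions $h,h'$ independent of $(s,s')$. The four equations $h(s)\oplus h'(s')=ss'$ cannot all hold, since their sum modulo 2 is $0=1$.

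**Part (i).** Take $J=\lfloor\gamma n\rfloor$. The expected number of active units exceeds $4J$. By the Chernoff bound, there are fewer than $2J$ with probability at most $e^{-J/2}$. Otherwise they contain at least $J/2$ disjoint pairs, each sharing a value of $j$. These pairs are independent given the set of active units. Noncoverage therefore has probability at most
$$
e^{-J/2}+(3/4)^{J/2},
$$
which is at most $c$ for large $n$, uniformly in $d$ and the covariates.

**Part (ii).** Take $d=1$ and $J=\lfloor\gamma^2n^2/\{11\log(2/c)\}\rfloor$. First let the sample size be Poisson with mean $n/2$. The numbers of active units in the cells are independent Poisson variables, with total mean above $2\gamma n$.

Put $\lambda=\gamma n/J$, which is at most 1 for large $n$. Split each count into independent Poisson counts of mean $\lambda$, discarding a remainder of mean less than $\lambda$. At least $J$ counts result. Each contains an inconsistent pair with probability at least $\lambda^2e^{-\lambda}/4\ge\lambda^2/11$. Thus no inconsistency occurs with probability at most $e^{-J\lambda^2/11}\le c/2$.

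The probability of no inconsistency decreases with the sample size, and the Poisson size is at most $n$ with probability at least $1/2$. At sample size $n$, the probability is therefore at most $c$. $\square$

### I.7 Proof of Corollary 2

For (i), put the uniform prior on $\beta$ and consider $n'$ observations. Let $\hat g(x)$ be the posterior mean of $g(x^{\mathsf T}\beta)$. By (2), the prior-averaged relaxed bound of any estimator is at least
$$
E\,\theta(X,\mathrm{Bernoulli}\{\hat g(X)\})\ge\theta_0-\Lambda E|\hat g(X)-\bar g|,
$$
where $X$ is a new covariate.

Let $\beta'$ be a posterior draw, conditionally independent of $\beta$ given the data. For standard normal variables with correlation $\rho$, Gebelein's inequality states that $|\mathrm{cov}\{g(Z),g(Z')\}|\le|\rho|\,\mathrm{var}\{g(Z)\}$. Therefore
$$
E\{\hat g(X)-\bar g\}^2\le\tfrac14E(\beta^{\mathsf T}\beta').
$$

The covariates and treatments are independent of $\beta$, and the outcomes are binary. Hence $I(\beta;\beta')\le n'\log2$. For two independent prior draws, the support overlap $s\beta^{\mathsf T}\beta'$ is hypergeometric. Its moment generating function is bounded by that of the corresponding binomial (Hoeffding 1963), and so is at most $2^s$ at $\log(p/s)$. The variational formula for relative entropy gives
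$$
s\log(p/s)\,E(\beta^{\mathsf T}\beta')\le(n'+s)\log2.
$$

Choose $m\to\infty$ so slowly that $n'=4nm=o(s\log(p/s))$. Every estimator then has prior-averaged relaxed bound at least $\theta_0-o(1)$. Averaging (6) over the prior proves (i).

For (ii), minimize the empirical loss over the at most $\binom ps$ true quantile functions. Hoeffding's maximal inequality gives $\mathcal R_n=O(\sqrt{s\log(ep/s)/n})\to0$. Now apply Corollary 1. $\square$

### I.8 Proof of Proposition 2

We first extend the complete-pair result (S6) to the ATE. Give each unit an outcome $(y^1,y^0)\in\mathcal Y^2$, with independent coordinates drawn from $F_x^1$ and $F_x^0$. Add 1 to both (7) and $U$, and divide by 2. Since $\rho_{1-\tau}(y,q)=\rho_\tau(1-y,1-q)$, the rescaled loss is an average of two losses of the form $\ell$. It is convex, lies in $[0,\Lambda]$, and its minimum expectation satisfies (2).

In the construction of Section I.2, apply Lemma 1 to the two marginals of $\tilde G_{jK_j}$, with $\tau$ replaced by $1-\tau$ for $y^0$. The resulting pair takes at most $L^4$ values and preserves the expected sharp bound.

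The proof of Theorem 1(i) applies whenever each $g_j$ depends on just one coordinate, which may vary with $j$. This matches the distribution of the observed data for every treatment vector, which is all that Section I.3 needs. Thus (S6), and the predictor derived from it, carry over with $L^2$ in place of $L$ and the error doubled.

Now take $N$ covariate observations. Let $\mathcal Q$ contain the predictors obtained from these covariates for every $\pi'\in\Pi'$ and every possible outcome array, using quantile level $(b+c)/2$ in place of $b$. There are at most $|\Pi'|L^{2N}$ of them, and no outcomes need to be observed.

Choose $\pi'\in\Pi'$ within $(b-c)/(2n)$ of the true score. Let $P'$ have score $\pi'$ and the same covariate and conditional outcome distributions as $P$. The distributions of $n$ observations under $P$ and $P'$ are within $(b-c)/2$ in total variation. Hence
$$
u_{(b+c)/2}(P')\le u_b(P).
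$$
Their relaxed bounds differ by at most $\Lambda/n$, uniformly in $q$. The set $\mathcal Q$ contains the predictor that would be fitted to a complete outcome array drawn under $P'$. Applying (S6) to that predictor proves (i).

For (ii), up to a constant, $\mu^+(q)$ is $\kappa$ times the expectation of $w(T,X)$ multiplied by a quantile loss in $[0,1]$. Replacing $w$ by $\hat w$ changes this by at most $\kappa E|\hat w-w|$, uniformly in $q$. Replacing the expectation by a sample average has expected maximal error at most $\kappa B\sqrt{\log(2|\mathcal Q|)/(2n')}$ over $\mathcal Q$. An empirical minimizer loses at most twice the sum of these errors. $\square$

### I.9 Proof of Proposition 3

For each complete pair $(X,Y)$, form a list $Z=(Z_1,\ldots,Z_L)$. Place $Y$ at a uniformly chosen position and fill the other positions independently from $\nu_0$. Regard $(X,Z)$ as the covariate, with $U$ ignoring $Z$.

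Each outcome now lies in a known set of at most $L$ points. The proofs of Theorems 1–3 do not require this set to be the same for all units. They give a predictor $\tilde q(x,z)$ whose expected loss on a new extended pair is at most the right-hand side of (6).

Given $X=x$, that loss is
$$
\int\frac1L\sum_{i=1}^Lf_x(z_i)\,\ell\{x,z_i,\tilde q(x,z)\}\,d\nu_0^L(z).
$$
For $z\sim\nu_0^L$, consider the signed measure $D=L^{-1}\sum_if_x(z_i)\delta_{z_i}-F_x$. For every Borel set $A$, the variable $D(A)$ has mean zero, and
$$
E|D(A)|\le\Big(L^{-1}\int f_x^2\,d\nu_0\Big)^{1/2}.
$$
The loss is $\Lambda$-Lipschitz in $y$, and $0\le\ell(x,0,q)\le1$. Integration by parts gives
$$
\sup_q\left|\int\ell(x,y,q)\,dD(y)\right|
\le|D([0,1])|+\Lambda\int_0^1|D((t,1])|\,dt.
$$
After averaging over $z$ and $X$, this is at most $2\Lambda\sqrt{M/L}$. Hence replacing the list by one independent of the new outcome increases the expected loss by at most this amount.

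Finally, set $\hat q(x)=\int\tilde q(x,z)\,d\nu_0^L(z)$. Convexity of the loss completes the proof. $\square$
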